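\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\ab}{\mathbf{a}}

\title{A Short Convergence Proof for Robust $Q$-learning\\ under Wasserstein Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Neufeld and Sester that robust $Q$-learning with Wasserstein ambiguity sets converges almost surely, for both of their ambiguity sets and under their assumptions. We measure the error relative to its own running maximum. A single pathwise inequality then yields boundedness and convergence at once. The only results used without proof are Banach's fixed point theorem and the convergence theorem for square-integrable martingales.
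\end{abstract}

\section{Introduction}

The \emph{$Q$-learning} algorithm (\cite{WD}) solves a Markov decision problem from an observed trajectory by repeatedly moving one entry of a table towards a noisy target. Neufeld and Sester (\cite{NS}) designed a \emph{robust} version for transition probabilities that are only known to lie in a Wasserstein ball around a reference kernel. Their main theorem states that it converges almost surely to the optimal robust $Q$-value function.

The proof in \cite{NS} imports three theorems: a dynamic programming principle (\cite{NSS}), a duality for Wasserstein balls (\cite{BDT}), and the stochastic approximation theorem of Jaakkola, Jordan, and Singh (\cite[Theorem 1]{JJS}). It verifies the variance hypothesis of the last one through two-sided estimates and Popoviciu's inequality. The recent extension to mean-field control in \cite{LNP} rests on the same three kinds of ingredients.

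Elementary proofs are available for classical $Q$-learning, see \cite{Bel} and \cite{RA}. They exploit that the classical iterates stay in a fixed bounded set. The robust iterates do not (Example~\ref{exa}), and their noise grows with them. This is the main difficulty. The standard way to overcome it is due to Tsitsiklis (\cite{Tsi}, see also \cite[Section 4.3]{BT}) and has two stages. Boundedness is proved first, by contradiction, using a scale that is reset at random times and noise averages restarted at those times. Convergence then follows by induction over a sequence of shrinking boxes. We refer to \cite{KV} and \cite[Appendix B]{Liu} for later treatments, and to \cite{Cha} for an elementary approach to mean-square and concentration bounds.

Our aim is to replace both stages by one short computation. Let $\Delta_t$ be the error at time $t$, let $S_t=\max\{1,\|\Delta_0\|_\infty,\dots,\|\Delta_t\|_\infty\}$, and let $\alpha<1$ be the discount factor. The number
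\[
L=\limsup_{t\to\infty}\|\Delta_t\|_\infty/S_t
\]
is at most $1$, whether or not the iterates are bounded. One inequality, \eqref{eq_key} below, shows that $L\le\alpha L$. Hence $L=0$, and a sequence that is negligible compared with its own running maximum tends to zero. No preliminary boundedness theorem, random times, or shrinking boxes are needed. The variance estimate of \cite{NS} is replaced by the one-line bound \eqref{eq_sandwich}.

Several ideas come from earlier work. Dividing the noise by a scale comparable to the running maximum goes back to \cite{Tsi}. Closest to our Lemma~\ref{lem_key} is a result of Karandikar and Rao (\cite[Theorem 5]{KR}), who normalize by the running maximum and isolate a deterministic statement, for recursions with one scalar step size. Adding the tail of a noise series to the iterate is the perturbed state device, see \cite{KY}. To our knowledge, what is new is inequality \eqref{eq_key} and the resulting one-stage argument, which allows unrelated step sizes in different coordinates. We also prove the duality and the dynamic programming principle, by finite-space versions of known arguments. For the former we mix two transport maps as in \cite{GK} (see \cite{ZYG} for a short proof on general spaces). For the latter we use the usual verification argument, compare \cite{Iye} and \cite{NE}.

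Section~\ref{sec_setting} describes the control problem, and Section~\ref{sec_main} states the algorithm and the theorem. Section~\ref{sec_example} contains the example mentioned above. The complete proof is in Appendix~\ref{sec_app}.

\section{Setting and Preliminaries}\label{sec_setting}

We work in the setting of \cite{NS}. For a finite set $E$, we write $\M(E)$ for the probability measures on $E$ and $\|\cdot\|_\infty$ for the maximum norm on $\R^E$.

\subsection{Setting}

Fix a finite state space $\X\subset\R^d$, a finite action set $A$, a reward function $r:\X\times A\times\X\to\R$, and a discount factor $\alpha\in(0,1)$. Let $(X_t)_{t\in\N_0}$ be the canonical process on $\X^{\N_0}$ and let $\G_t:=\sigma(X_0,\dots,X_t)$. A policy is a sequence $\ab=(a_t)_{t\in\N_0}$ of maps $a_t:\X\to A$, and $\mathcal A$ denotes the set of policies.

Given ambiguity sets $\mathcal P(x,a)\subseteq\M(\X)$, let $\mathfrak P_{x,\ab}$ consist of all laws $\delta_x\otimes\PP_0\otimes\PP_1\otimes\cdots$ whose transition kernels satisfy $\PP_t(y)\in\mathcal P(y,a_t(y))$ for all $t$ and $y$. The value function and the optimal robust $Q$-value function are
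\begin{align}
V(x)&:=\sup_{\ab\in\mathcal A}\ \inf_{\PP\in\mathfrak P_{x,\ab}}
\E_\PP\Big[\sum_{t=0}^\infty\alpha^t r(X_t,a_t(X_t),X_{t+1})\Big],\notag\\
Q^*(x,a)&:=\inf_{\PP\in\mathcal P(x,a)}\E_\PP\big[r(x,a,\cdot)+\alpha V\big].\label{eq_Qstar}
\end{align}

\subsection{The Ambiguity Sets}

Fix $\varepsilon>0$, $q\in\N$, and a reference kernel $\Ph:\X\times A\to\M(\X)$. We write
\[
\Ph_{x_0,\ab}:=\delta_{x_0}\otimes\Ph(\cdot,a_0(\cdot))\otimes\Ph(\cdot,a_1(\cdot))\otimes\cdots
\]
for the reference law of the trajectory. Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. With $\|\cdot\|$ the Euclidean norm, the $q$-Wasserstein distance is given by $W_q(\mu,\nu)^q=\min_{\kappa\in\Pi(\mu,\nu)}\sum_{z,y}\kappa(z,y)\|z-y\|^q$. There are two ambiguity sets, each with its own cost function $c$.

\paragraph{Setting 1.}
Here $c(z,y):=\|z-y\|^q$ and
\[
\mathcal P(x,a):=\big\{\PP\in\M(\X)\ \big|\ W_q(\Ph(x,a),\PP)\le\varepsilon\big\}.
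\]

\paragraph{Setting 2.}
Here $\X=\Y^h$ with $\Y\subset\R^D$ finite and $h\ge2$. With $\pi(x):=(x_2,\dots,x_h)$, the reference kernel has the form $\Ph(x,a)=\delta_{\pi(x)}\otimes\widehat\nu(x,a)$ for some $\widehat\nu(x,a)\in\M(\Y)$, and
\[
\mathcal P(x,a):=\big\{\delta_{\pi(x)}\otimes\nu\ \big|\ \nu\in\M(\Y),\ W_q(\widehat\nu(x,a),\nu)\le\varepsilon\big\}.
\]
The cost is $c(z,y):=\|z_h-y_h\|^q$ if $z$ and $y$ agree in their first $h-1$ components, and $c(z,y):=\infty$ otherwise.

\medskip
In both settings we have $c\ge0$, $c(z,z)=0$, and
\begin{equation}\label{eq_ball}
\mathcal P(x,a)=\big\{\PP\in\M(\X)\ \big|\ \E_\kappa[c]\le\varepsilon^q\text{ for some }\kappa\in\Pi(\Ph(x,a),\PP)\big\}.
\end{equation}
In Setting 1 this is the definition. In Setting 2, a coupling has finite cost exactly when it keeps the first $h-1$ components equal to $\pi(x)$, and it then amounts to a coupling of the last components. We use nothing else about the two settings.

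\subsection{The Bellman Operator}

For $Q:\X\times A\to\R$ define
\[
(HQ)(x,a):=\inf_{\PP\in\mathcal P(x,a)}\E_\PP\Big[r(x,a,\cdot)+\alpha\max_{b\in A}Q(\cdot,b)\Big].
\]
The dynamic programming principle takes the following form.

\begin{prop}\label{prop_dpp}
We have $HQ^*=Q^*$, and $\|HQ-Q^*\|_\infty\le\alpha\|Q-Q^*\|_\infty$ for all $Q:\X\times A\to\R$.
\end{prop}

\section{Convergence of the Robust $Q$-learning Algorithm}\label{sec_main}

For $f:\X\to\R$, $\lambda\ge0$, and $z\in\X$ let
\[
\Phi_\lambda f(z):=\min_{y\in\X:\ c(z,y)<\infty}\{f(y)+\lambda c(z,y)\}.
\]
In the notation of \cite{NS} this is $-(-f)^{\lambda c}(z)$.\footnote{We read $0\cdot\infty=\infty$ in $\lambda c$, which matters only for $\lambda=0$ in Setting 2. The reading $0\cdot\infty=0$ would lower $\Phi_0f$ to the constant $\min f$. By continuity of $\lambda\mapsto\Phi_\lambda f$, this leaves the supremum in step (b) of Algorithm~\ref{algo} unchanged. If $\lambda_t=0$ still attains it, the two versions of $\Phi_0f_t$ are ordered and have the same mean, so they agree at $X_{t+1}$ almost surely. Hence Theorem~\ref{thm_main} covers both readings.}
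Since $c\ge0$ and $c(z,z)=0$,
\begin{equation}\label{eq_sandwich}
\min f\le\Phi_\lambda f(z)\le f(z)\qquad\text{for all }\lambda\ge0,\ z\in\X.
\end{equation}

\begin{alg}[Robust $Q$-learning, \cite{NS}]\label{algo}
The input consists of $x_0\in\X$, a policy $\ab\in\mathcal A$, learning rates $(\widetilde\gamma_n)_{n\in\N_0}\subseteq[0,1]$, and an arbitrary $Q_0:\X\times A\to\R$. For $t=0,1,\dots$ write $I_t:=(X_t,a_t(X_t))$ and proceed as follows.
\begin{itemize}
\item[(a)] Set $\gamma_t(I_t):=\widetilde\gamma_n$ with $n=\#\{s\le t\mid I_s=I_t\}$, and $\gamma_t(i):=0$ for all other $i\in\X\times A$.
\item[(b)] Set $f_t(y):=r(I_t,y)+\alpha\max_{b\in A}Q_t(y,b)$. Based on $X_0,\dots,X_t$, choose any maximizer $\lambda_t$ of
\[
[0,\infty)\ni\lambda\mapsto\E_{\Ph(I_t)}[\Phi_\lambda f_t]-\varepsilon^q\lambda .
\]
\item[(c)] Observe $X_{t+1}$ and set, for all $i\in\X\times A$,
\[
Q_{t+1}(i):=(1-\gamma_t(i))\,Q_t(i)+\gamma_t(i)\big(\Phi_{\lambda_t}f_t(X_{t+1})-\varepsilon^q\lambda_t\big).
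\]
\end{itemize}
\end{alg}

A maximizer in step (b) exists by Proposition~\ref{prop_dual}. We can now state the main theorem of \cite{NS}.

\begin{thm}\label{thm_main}
Consider Setting 1 or Setting 2. Let $(x_0,\ab)\in\X\times\mathcal A$, and suppose that $\Ph_{x_0,\ab}$-almost surely
\begin{equation}\label{eq_RM}
\sum_{t}\gamma_t(i)=\infty,\qquad\sum_{t}\gamma_t(i)^2<\infty\qquad\text{for all }i\in\X\times A.
\end{equation}
Then $\lim_{t\to\infty}Q_t(x,a)=Q^*(x,a)$ holds $\Ph_{x_0,\ab}$-almost surely for all $(x,a)\in\X\times A$.
\end{thm}

\begin{rem}
Concerning the sampling, the proof needs only \eqref{eq_RM} and that $I_t$, $\lambda_t$, and $\gamma_t(i)\in[0,1]$ are adapted to a filtration under which $X_{t+1}$ has conditional law $\Ph(I_t)$. It therefore also covers randomized and history-dependent exploration.
\end{rem}

\section{An Example}\label{sec_example}

The next example shows that Theorem~\ref{thm_main} cannot be proved by confining the iterates to a fixed bounded set, as one does for classical $Q$-learning.

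\begin{exa}[No Deterministic Bound]\label{exa}
In Setting 1 take $\X=\{0,1\}$, a single action, $r=0$, the uniform reference measure, $q=1$, $\varepsilon=\frac14$, and $\alpha=\frac9{10}$. Let $x_0=1$, $(Q_0(0),Q_0(1))=(0,-1)$, and $\widetilde\gamma_n=\frac1{n+1}$. Both states are almost surely visited infinitely often, so \eqref{eq_RM} holds.

If $Q_t=(0,-K)$ with $K>0$, the function in step (b) is $\frac12\min\{0,\lambda-\alpha K\}-\frac12\alpha K-\frac14\lambda$. Its only maximizer is $\lambda_t=\alpha K$. If moreover $X_{t+1}=1$, the target in step (c) is $-\frac54\alpha K=-\frac98K$. On the event $\{X_0=\dots=X_n=1\}$, which has probability $2^{-n}$, we thus obtain
\[
Q_n(1)=-\prod_{t=0}^{n-1}\Big(1+\frac1{8(t+2)}\Big).
\]
The product diverges as $n\to\infty$. Hence $\sup_t\|Q_t\|_\infty$ exceeds every constant with positive probability, although $Q^*=0$.
\end{exa}

\appendix
\section{Auxiliary Results and Proofs}\label{sec_app}

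\subsection{Auxiliary Results}

We begin with the core of the argument, which involves no probability.

\begin{lem}\label{lem_key}
Let $E$ be a finite set and $\alpha\in(0,1)$. Let $\Delta_t,b_t,e_t\in\R^E$ and $\gamma_t\in[0,1]^E$ satisfy
\[
\Delta_{t+1}(i)=(1-\gamma_t(i))\Delta_t(i)+\gamma_t(i)b_t(i)+e_t(i),
\qquad\|b_t\|_\infty\le\alpha\|\Delta_t\|_\infty
\]
for all $t\in\N_0$ and $i\in E$. Put $S_t:=\max\{1,\|\Delta_0\|_\infty,\dots,\|\Delta_t\|_\infty\}$. If for every $i\in E$ we have $\sum_t\gamma_t(i)=\infty$ and the series $\sum_te_t(i)/S_t$ converges, then $\Delta_t\to0$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem_key}}]
Let $L:=\limsup_t\|\Delta_t\|_\infty/S_t\in[0,1]$ and let $\beta>\alpha L$. Fix a coordinate $i$ and omit it from the notation. Put
\[
R_t:=\sum_{s\ge t}e_s/S_s,\qquad u_t:=\Delta_t+S_tR_t.
\]
Since $e_t=S_t(R_t-R_{t+1})$, the recursion becomes
\[
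u_{t+1}=(1-\gamma_t)u_t+\gamma_t(b_t+S_tR_t)+(S_{t+1}-S_t)R_{t+1}.
\]
As $R_t\to0$ and $\beta>\alpha L$, for all large $t$ we have $|b_t+S_tR_t|\le\beta S_t$ and $|R_{t+1}|\le\beta$. Because $S_{t+1}\ge S_t$, this gives $|u_{t+1}|\le(1-\gamma_t)|u_t|+\gamma_t\beta S_t+\beta(S_{t+1}-S_t)$, that is,
\begin{equation}\label{eq_key}
|u_{t+1}|-\beta S_{t+1}\le(1-\gamma_t)\big(|u_t|-\beta S_t\big).
\end{equation}
Iterating \eqref{eq_key} and using $\sum_t\gamma_t=\infty$, we get $\limsup_t(|u_t|-\beta S_t)\le0$. Since $S_t\ge1$ and $R_t\to0$, it follows that $\limsup_t|\Delta_t(i)|/S_t\le\beta$. This holds for each of the finitely many $i$ and every $\beta>\alpha L$. Hence $L\le\alpha L$, and so $L=0$.

In particular, $\|\Delta_t\|_\infty<S_t=\max\{S_{t-1},\|\Delta_t\|_\infty\}$ for all large $t$, which forces $S_t=S_{t-1}$. Thus $S_t$ is eventually constant, and $L=0$ means $\Delta_t\to0$.
\end{proof}

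To verify the condition on $e_t$ we use the following textbook result.

\begin{lem}[Martingale convergence, {\cite[Section 12.13]{Wil}}]\label{lem_mart}
For $t\in\N_0$ let $D_t$ be square-integrable and $\G_{t+1}$-measurable, with $\E[D_t\mid\G_t]=0$. If $\sum_t\E[D_t^2\mid\G_t]<\infty$ almost surely, then $\sum_tD_t$ converges almost surely.
\end{lem}

The last auxiliary result identifies the mean of the target in step (c).

\begin{prop}\label{prop_dual}
For all $f:\X\to\R$ and $(x,a)\in\X\times A$,
\[
\min_{\PP\in\mathcal P(x,a)}\E_\PP[f]=\max_{\lambda\ge0}\Big(\E_{\Ph(x,a)}[\Phi_\lambda f]-\varepsilon^q\lambda\Big),
\]
and both extrema are attained.
\end{prop}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop_dual}}]
Write $p:=\Ph(x,a)$ and $G(\lambda):=\E_p[\Phi_\lambda f]-\varepsilon^q\lambda$. To a coupling $\kappa\in\Pi(p,\PP)$ of finite cost, with $\PP\in\M(\X)$, associate the line
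\[
\ell_\kappa(\lambda):=\E_\PP[f]+\lambda\big(\E_\kappa[c]-\varepsilon^q\big).
\]
Integrating $\Phi_\lambda f(z)\le f(y)+\lambda c(z,y)$ against $\kappa$ gives $G\le\ell_\kappa$. By \eqref{eq_ball}, it follows that $G(\lambda)\le\E_\PP[f]$ for all $\lambda\ge0$ and $\PP\in\mathcal P(x,a)$. It remains to find one case of equality.

Minimizing separately for each $z$ shows that $G$ is the minimum of finitely many of these lines, namely those whose coupling sends each $z$ to a single point. The identity coupling has slope $-\varepsilon^q<0$, so the continuous function $G$ tends to $-\infty$ and has a maximizer $\lambda^*$. Consider those of the finitely many lines that pass through $(\lambda^*,G(\lambda^*))$. One of them has slope $\le0$, since otherwise $G$ would be larger just to the right of $\lambda^*$. Likewise, if $\lambda^*>0$, one of them has slope $\ge0$.

If $\lambda^*=0$, let $\kappa$ be the coupling of the first line. If $\lambda^*>0$, let $\kappa$ be a convex combination of the two couplings whose line has slope $0$. In both cases $\E_\kappa[c]\le\varepsilon^q$, so the second marginal $\PP$ of $\kappa$ lies in $\mathcal P(x,a)$, and $\E_\PP[f]=\ell_\kappa(\lambda^*)=G(\lambda^*)$.
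\end{proof}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop_dpp}}]
Maxima, expectations, and infima do not increase uniform distances, so $H$ is an $\alpha$-contraction for $\|\cdot\|_\infty$. By Banach's theorem it has a fixed point $\overline Q$, and it suffices to show $\overline Q=Q^*$. With $v:=\max_{b}\overline Q(\cdot,b)$ we have
\begin{equation}\label{eq_fix}
\overline Q(y,a)=\min_{\PP\in\mathcal P(y,a)}\E_\PP[r(y,a,\cdot)+\alpha v],
\end{equation}
where the minimum is attained by Proposition~\ref{prop_dual}. In view of \eqref{eq_Qstar}, we only need $v=V$.

For $\PP=\delta_x\otimes\PP_0\otimes\PP_1\otimes\cdots\in\mathfrak P_{x,\ab}$ put $g_t(y):=\E_{\PP_t(y)}[r(y,a_t(y),\cdot)+\alpha v]-v(y)$. Since $r$ and $v$ are bounded, telescoping gives
\[
\E_\PP\Big[\sum_{t=0}^\infty\alpha^tr(X_t,a_t(X_t),X_{t+1})\Big]=v(x)+\sum_{t=0}^\infty\alpha^t\,\E_\PP[g_t(X_t)].
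\]
If each $a_t(y)$ maximizes $\overline Q(y,\cdot)$, then $g_t\ge0$ for every such $\PP$ by \eqref{eq_fix}. Hence $V\ge v$. For an arbitrary policy, let $\PP_t(y)$ attain the minimum in \eqref{eq_fix} at $a=a_t(y)$. Then $g_t(y)=\overline Q(y,a_t(y))-v(y)\le0$. Hence $V\le v$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_main}}]
We work under $\Ph_{x_0,\ab}$. Put
\[
\Delta_t:=Q_t-Q^*,\qquad b_t:=HQ_t-Q^*,\qquad
\xi_t:=\Phi_{\lambda_t}f_t(X_{t+1})-\E_{\Ph(I_t)}[\Phi_{\lambda_t}f_t],
\]
and define $S_t$ as in Lemma~\ref{lem_key}. By Proposition~\ref{prop_dual} and the choice of $\lambda_t$, the target in step (c) equals $(HQ_t)(I_t)+\xi_t$. Since $\gamma_t(i)=0$ for $i\ne I_t$, we obtain for all $i\in\X\times A$
\[
\Delta_{t+1}(i)=(1-\gamma_t(i))\Delta_t(i)+\gamma_t(i)b_t(i)+\gamma_t(i)\xi_t,
\]
where $\|b_t\|_\infty\le\alpha\|\Delta_t\|_\infty$ by Proposition~\ref{prop_dpp}.

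The variables $f_t$, $\lambda_t$, $\gamma_t$, and $S_t$ are $\G_t$-measurable, and $X_{t+1}$ has conditional law $\Ph(I_t)$ given $\G_t$. Hence $\E[\xi_t\mid\G_t]=0$. Moreover, \eqref{eq_sandwich} gives
\[
|\xi_t|\le2\|f_t\|_\infty\le CS_t,\qquad C:=2\big(\|r\|_\infty+\|Q^*\|_\infty+1\big).
\]
Thus, for each $i$, the variables $D_t:=\gamma_t(i)\xi_t/S_t$ are bounded martingale differences with $\E[D_t^2\mid\G_t]\le C^2\gamma_t(i)^2$. By \eqref{eq_RM} and Lemma~\ref{lem_mart}, $\sum_tD_t$ converges almost surely. Lemma~\ref{lem_key}, with $e_t(i)=\gamma_t(i)\xi_t$, therefore applies to almost every trajectory and yields $Q_t\to Q^*$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BDT} D.~Bartl, S.~Drapeau, and L.~Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. \emph{Mathematical Finance}, 30(1):287--309, 2020.

\bibitem{Bel} D.~Belomestny, A.~Gasnikov, E.~Gladin, A.~Naumov, A.~Rubtsov, Y.~Sapronov, D.~Tiapkin, and N.~Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

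\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{Cha} S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

\bibitem{GK} R.~Gao and A.~J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 48(2):603--655, 2023.

\bibitem{Iye} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem{JJS} T.~Jaakkola, M.~I. Jordan, and S.~P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. \emph{Neural Computation}, 6(6):1185--1201, 1994.

\bibitem{KR} R.~L. Karandikar and B.~V. Rao. Stochastic approximation in infinite dimensions. arXiv:2402.17258, 2024.

\bibitem{KV} R.~L. Karandikar and M.~Vidyasagar. Recent advances in stochastic approximation with applications to optimization and fixed point problems. arXiv:2109.03445.

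\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem{LNP} M.~Lauri\`ere, A.~Neufeld, and K.~Park. Robust $Q$-learning for mean-field control under Wasserstein uncertainty in common noise. arXiv:2606.20356, 2026.

\bibitem{Liu} J.~Liu. On the convergence of reinforcement learning with Monte Carlo exploring starts. arXiv:2007.10916, 2020.

\bibitem{NS} A.~Neufeld and J.~Sester. Robust $Q$-learning algorithm for Markov decision processes under Wasserstein uncertainty. arXiv:2210.00898, 2022.

\bibitem{NSS} A.~Neufeld, J.~Sester, and M.~\v{S}iki\'c. Markov decision processes under model uncertainty. \emph{Mathematical Finance}, 33(3):618--665, 2023.

\bibitem{NE} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.

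\bibitem{RA} M.~T. Regehr and A.~Ayoub. An elementary proof that $Q$-learning converges almost surely. arXiv:2108.02827, 2021.

\bibitem{Tsi} J.~N. Tsitsiklis. Asynchronous stochastic approximation and $Q$-learning. \emph{Machine Learning}, 16:185--202, 1994.

\bibitem{WD} C.~J. C.~H. Watkins and P.~Dayan. $Q$-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem{Wil} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{ZYG} L.~Zhang, J.~Yang, and R.~Gao. A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

\end{thebibliography}

\end{document}
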